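# The Memory Cost of Demand Privacy in Multi-Access Coded Caching with Large Caches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much cache memory demand privacy costs in a network with $N\ge2$ long files and $K$ non-colluding users, each reading a different set of $L<K$ caches. For every such network, we find the exact range of rates $R$ at which the cut-set memory $N(1-R)/L$ suffices. We then treat the cyclic network with $L\ge 2$, requiring privacy even against a user who knows the library. There the range is $R\le 1/(\max\{K,2L\}+1)$. If $N\ge 1+K/2$, we determine the extra memory within a factor of two for all $R\le1/K$. At $R=1/K$, the extra memory converges, exponentially fast in $N$, to $1/(K^2L)$ if $K>2L$ and to $1/K^2$ if $L=K-1$. The known private-set construction spends $2/K$ and $(K-1)/K$ in these two cases. Our lower bounds apply to all schemes, including nonlinear ones.

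**Index Terms.** Coded caching, multi-access network, demand privacy, converse bound.

## I. Introduction

Content stored near the users while a network is idle can relieve the network when it is busy. Maddah-Ali and Niesen [1] showed that the relief is much greater if the stored content is chosen so that one coded transmission serves several users. In their model a server holds $N$ files and broadcasts at rate $R$ to $K$ users, each owning a cache of size $M$ files.

Hachem, Karamchandani and Diggavi [2] separated the caches from the users. In their cyclic network, each user reads $L$ consecutive caches out of $K$. A single user already forces the cut-set bound $M\ge N(1-R)/L$. Serbetci, Parrinello and Elia [3] met this bound at $R=1/K$ when $L$ divides $K-1$.

To decode such transmissions, a user is normally told what the others requested. Schemes that avoid this leak for dedicated caches appear in [4]–[6]. We call privacy *strong* if it holds against a user who knows the whole library, and *weak* if it is required only against a user with no such knowledge. Liang, Wan, Cheng and Caire [7] and Namboodiri and Rajan [8] carried the privacy keys of [6] to the cyclic network. The lifting construction of [8] splits each user's key over a *private set*, a set of caches that no other user reads in full. It achieves strong privacy with extra memory
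$$\left\lceil \frac{K-1}{K-L}\right\rceil\Big(1-\frac{LM}{N}\Big). \tag{1}$$
Neither paper bounds the necessary extra memory from below.

The closest exact results known to us concern dedicated caches and weak privacy. Xu, Cao, Chen and Xu [10] recently proved, for $N,K\ge3$, that the cut-set bound is met exactly when $R\le (N-1)/(1+K(N-1))$. They also found the next segment of the trade-off. The cases $K=2$ and $N=2$ are treated in [5] and [9]. These results do not account for caches read by several users.

We determine how such overlaps affect the cost of privacy when the caches are large. Our contributions are the following.

- For any network whose users read distinct sets of $L<K$ caches, we give a necessary and sufficient condition for meeting the cut-set bound, with strong, weak or no privacy (Section III, Theorem 1). In the cyclic network with strong privacy, the condition is $R\le1/(\max\{K,2L\}+1)$ (Corollary 1).
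- For the cyclic network with $L\ge2$ and $N\ge1+K/2$, we find the memory cost of strong privacy within a factor of two at every rate $R\le1/K$ (Section III, Theorem 2).
- At $R=1/K$, we find the exact large-library limit of this cost when $K>2L$ or $L=K-1$ (Section III, Theorem 3). It is smaller than (1) by the factors $2KL$ and $K(K-1)$, respectively.

### A. Notations

We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. The row space of a matrix $A$ is $\langle A\rangle$, and $[A;A']$ is $A$ stacked on $A'$. For a family $A_j$ and an index set $\mathcal B$, the symbol $A_{\mathcal B}$ denotes the stack, or the tuple, of the $A_j$ with $j\in\mathcal B$. The field size $q$ is always a power of two.

## II. System Model

The server holds $N\ge2$ independent files $\mathbf W=(W_1,\dots,W_N)$, each uniform on $F$ bits. Every cache holds $MF$ bits. User $U_k$, $k\in[K]$, reads the caches indexed by $\mathcal L_k$. Throughout, the sets $\mathcal L_k$ are distinct and have a common size $L$ with $1\le L<K$. The *cyclic network* has $K$ caches and $\mathcal L_k=\{k,\dots,k+L-1\}$, with indices modulo $K$.

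The server has private randomness, independent of the files and the demands. The content $Z_j$ of cache $j$ is a function of the files and this randomness. We put $Y_k=Z_{\mathcal L_k}$.

The demands $\mathcal D_1,\dots,\mathcal D_K$ are independent, uniform on $[N]$ and independent of $\mathbf W$. For a demand vector $\mathbf d$, the server broadcasts a message $X_{\mathbf d}$ of $RF$ bits, computed from $\mathbf d$, the files and its randomness. Let $X=X_{\mathcal D}$, and let $\mathcal D_{\tilde k}$ be the demands of the users other than $U_k$. The conditions, each imposed for all $k$, are
$$\begin{aligned}
&\text{[Decodability]} && H(W_{\mathcal D_k}\mid Y_k,\mathcal D_k,X)=0,\\
&\text{[Weak privacy]} && I(\mathcal D_{\tilde k};Y_k,\mathcal D_k,X)=0,\\
&\text{[Strong privacy]} && I(\mathcal D_{\tilde k};Y_k,\mathcal D_k,X,\mathbf W)=0 .
\end{aligned}$$
Decodability is always required. Strong privacy is the condition of [8]. It says that the law of $(Y_k,X_{\mathbf d},\mathbf W)$ depends on $\mathbf d$ only through $d_k$. Weak privacy is the condition of [7]. Since $U_k$ decodes $W_{d_k}$, it says the same about $(Y_k,X_{\mathbf d},W_{d_k})$.

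Running independent schemes on disjoint parts of the files preserves all three conditions, because these laws are then products.

**Definition 1.** A pair $(M,R)$ is *achievable* under a given privacy requirement if it is a limit of memory-rate pairs of schemes satisfying that requirement.

The file size $F$ is unrestricted. Hence, as in [7], [8], data whose length does not grow with $F$, such as coefficient matrices, costs nothing.

One user's caches and $N$ suitable transmissions determine the library, so $LM+NR\ge N$. For $0\le R\le 1$ we measure the excess over this cut-set bound by
$$\Delta(R)=\min\{M:(M,R)\text{ is achievable with strong privacy}\}-\frac{N(1-R)}{L}.$$

**Definition 2 (Shared set).** For a set $\mathcal B$ of caches, let $\nu(\mathcal B)$ be the number of users $U_k$ with $\mathcal B\subseteq\mathcal L_k$. The set is *shared* if $\nu(\mathcal B)\ge2$.

The private sets of [8] are those with $\nu(\mathcal B)=1$. The empty set is shared, with $\nu(\emptyset)=K$. Every shared set has fewer than $L$ elements.

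## III. Main Results

We first construct schemes, then derive a converse inequality, and finally compare the two. We begin with the network of [8, Example 1].

**Example 1.** Take the cyclic network with $K=3$, $L=2$ and $R=1/3$. Without privacy, $M=N/3$ suffices. The scheme in [8] adds six keys and has $M=(N+2)/3$. We show that one key is enough.

Fix $\omega\in\mathbb F_8\setminus\{0,1\}$. The server splits $W_n$ into three subfiles and applies a secret random invertible matrix, obtaining $a_n,b_n,c_n$. The three caches hold
$$\{a_n\}_{n\in[N]},\qquad \{b_n\}_{n\in[N]},\qquad \{c_n\}_{n\in[N]}\ \text{ and }\ \sum_n(a_n+b_n),$$
each in a randomized form specified in Lemma 1. The payload of the broadcast is
$$c_{d_1}+a_{d_2}+b_{d_3}+\sum_n(\omega a_n+\omega^2b_n).$$
Every user can compute both $\sum_n a_n$ and $\sum_n b_n$, and so can decode.

The elements $1,\omega,\omega^2$ are linearly independent over $\mathbb F_2$. Hence the coefficients of $a_n$ and $b_n$ in the payload are nonzero and distinct, whatever the demands are. Lemma 1 turns this fact into strong privacy.

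Running the three rotations of the scheme on three equal parts of the files gives $M=N/3+1/9$. By Theorem 3, no constant smaller than $1/9$ works for all $N$.

### A. Construction of demand-private schemes

The construction combines three known devices: keys that are linear combinations of the files [6], secret precoding of each file [4], [12], and a random basis for each cache together with a broadcast term that every user can cancel [10]. The new difficulty is that a user sees the basis of every cache that it shares with another user. Condition T3 below deals with this.

**Definition 3 (Template).** Let $g,r\ge1$ and $\ell=Lg+r$. A *template* consists of the following matrices over $\mathbb F_q$, all with $\ell$ columns:

- for each cache $j$, a matrix $A_j=[G_j;P_j]$, where $G_j$ has $g$ rows and $P_j$ has $m_j\ge0$ rows;
- matrices $S,E_1,\dots,E_K$ with $r$ rows each.

Put $S_T=S+\sum_{i\in T}E_i$ for $T\subseteq[K]$. We require, for every $k$:

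- **T1:** $A_{\mathcal L_k}$ has independent rows, and $\langle S\rangle\subseteq\langle A_{\mathcal L_k}\rangle$.
- **T2:** $[G_{\mathcal L_k};E_k]$ is invertible, and $\langle E_i\rangle\subseteq\langle G_{\mathcal L_k}\rangle$ for all $i\ne k$.
- **T3:** $[A_{\mathcal L_k\setminus\{j\}};S_T]$ has independent rows for all $j\in\mathcal L_k$ and $T\subseteq[K]$.

With $e_i$ denoting unit row vectors, Example 1 is the template
$$G_j=e_j,\quad P_3=e_1+e_2,\quad (E_1,E_2,E_3)=(e_3,e_1,e_2),\quad S=\omega e_1+\omega^2e_2,$$
where $m_1=m_2=0$. It satisfies T3 because the first two entries of $S_T$ are nonzero and distinct.

**Lemma 1.** *A template yields a strongly private scheme of rate $r/\ell$ in which cache $j$ has size $(Ng+m_j)/\ell$, up to terms that vanish as $F\to\infty$.*

*Proof.* View each file as a matrix over $\mathbb F_q$ with $\ell$ rows. Let $\mathcal G_j$ be the group of matrices
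$$\begin{pmatrix}\Lambda&0\\ V&I_{m_j}\end{pmatrix},\qquad \Lambda\in GL_g(\mathbb F_q),\quad V\in\mathbb F_q^{m_j\times g}.$$

*Placement Phase:* For all $j$ and $n$, the server draws $\Phi_n\in GL_\ell(\mathbb F_q)$ and $\Gamma_{j,n}\in\mathcal G_j$ uniformly and independently. It sets
$$[G_{j,n};P_{j,n}]=\Gamma_{j,n}A_j\Phi_n .$$
Cache $j$ stores these $N$ matrices, the products $G_{j,n}W_n$ for all $n$, and the key $\sum_nP_{j,n}W_n$.

*Delivery Phase:* Let $T_n=\{k:d_k=n\}$ and $Q_n=S_{T_n}\Phi_n$. The server sends $Q_1,\dots,Q_N$ and $\tilde X=\sum_nQ_nW_n$. The cache sizes and the rate are as claimed.

*Decodability:* By T1, there is a fixed matrix $D_k$ such that the rows of $S-D_kP_{\mathcal L_k}$ lie in $\langle G_{\mathcal L_k}\rangle$. From $\tilde X$ and its keys, $U_k$ computes
$$\sum_n\big(Q_n-D_kP_{\mathcal L_k,n}\big)W_n ,$$
and it knows every coefficient matrix in this sum. It also knows $vW_n$ for every $v\in\langle G_{\mathcal L_k}\Phi_n\rangle$. Modulo that space, the $n$th coefficient matrix is zero if $n\ne d_k$ and is $E_k\Phi_n$ if $n=d_k$, by T2. So $U_k$ removes the terms with $n\neq d_k$. It then recovers $W_{d_k}$, because $[G_{\mathcal L_k};E_k]$ is invertible.

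*Privacy:* Fix $k$. The pair $(Y_k,X_{\mathbf d})$ is a fixed function of $\mathbf W$ and the tuples
$$\big((\Gamma_{j,n}A_j\Phi_n)_{j\in\mathcal L_k},\,S_{T_n}\Phi_n\big),\qquad n\in[N].$$
These tuples are independent of each other and of $\mathbf W$. The $n$th tuple is uniform on the orbit of $((A_j)_{j\in\mathcal L_k},S_{T_n})$ under $\prod_{j\in\mathcal L_k}\mathcal G_j\times GL_\ell(\mathbb F_q)$. It is therefore enough to show that this orbit depends only on whether $k\in T_n$.

Let $T$ and $T'$ both contain $k$ or both omit it. We will find an invertible $\Psi$ and elements $\Gamma_j\in\mathcal G_j$ with
$$A_j\Psi=\Gamma_jA_j\quad(j\in\mathcal L_k),\qquad S_T\Psi=S_{T'} . \tag{2}$$

By T2, the rows of $S_T-S_{T'}$ lie in $\langle G_{\mathcal L_k}\rangle$. Hence the space $\{v:vS_T\in\langle A_{\mathcal L_k}\rangle\}$ is unchanged when $T$ is replaced by $T'$. Choose an invertible $r\times r$ matrix $[J;J']$ such that the rows of $J$ are a basis of this space. Then
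$$JS_T=\sum_{j\in\mathcal L_k}(B_jG_j+C_jP_j),\qquad JS_{T'}=\sum_{j\in\mathcal L_k}(B'_jG_j+C_jP_j),$$
with the same matrices $C_j$ in both sums.

If $vB_j=0$ and $vC_j=0$, then $vJS_T\in\langle A_{\mathcal L_k\setminus\{j\}}\rangle$, and T3 gives $v=0$. Thus $(B_j\ \ C_j)$ has full row rank, and likewise so does $(B_j'\ \ C_j)$. Consequently $B_j$ and $B_j'$ both map $\mathbb F_q^g$ onto the quotient by the column space of $C_j$. Two linear surjections between the same spaces differ by an automorphism of the domain. Therefore
$$B_j'=B_j\Lambda_j+C_jV_j$$
for some invertible $\Lambda_j$ and some $V_j$. Let $\Gamma_j\in\mathcal G_j$ have these blocks.

The matrices $[A_{\mathcal L_k};J'S_T]$ and $[(\Gamma_jA_j)_{j\in\mathcal L_k};J'S_{T'}]$ both have independent rows, by T1 and the choice of $J'$. So right multiplication by some invertible $\Psi$ takes the first to the second. For this $\Psi$,
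$$JS_T\Psi=\sum_{j\in\mathcal L_k}\big(B_j\Lambda_jG_j+C_j(V_jG_j+P_j)\big)=JS_{T'} .$$
Together with $J'S_T\Psi=J'S_{T'}$, this proves (2). ∎

The next lemma produces templates from conditions on the shared sets alone. It allows $S$ to have fewer than $r$ rows, which will be needed for weak privacy.

**Lemma 2.** *Let $g,r\ge1$ and $m,\rho\ge0$ be integers with $Lm\le r$ and $\rho\le r$. Suppose that every shared set $\mathcal B$ satisfies*
$$(L-|\mathcal B|)\,g\ge(\nu(\mathcal B)-1)\,r, \tag{3}$$
$$(L-|\mathcal B|)(g+m)\ge(\nu(\mathcal B)-1)(r-Lm)+\rho. \tag{4}$$
*For all large $q$, there are matrices $A_j$ with $m_j=m$, matrices $E_k$, and a $\rho\times\ell$ matrix $S$ that satisfy T1, T2, and the case $T=\emptyset$ of T3. If $\rho=r$, they can be chosen to form a template.*

*Proof.* Put $z=g+m$ and $a=r-Lm$, so that $\ell=Lz+a$. For $\mathcal B=\emptyset$, condition (3) reads $Lg\ge(K-1)r$. Hence $\ell\ge Kr$, and also $g\ge r$ because $L\le K-1$. For the same set, (4) reads $\ell\ge Ka+\rho$.

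We can thus choose disjoint sets $\mathcal J_1,\dots,\mathcal J_K$ of $r$ columns each, subsets $\mathcal I_k\subseteq\mathcal J_k$ of size $a$, and a set $\mathcal I_0$ of $\rho$ columns disjoint from $\mathcal I_1,\dots,\mathcal I_K$. Let the rows of $S$ be the unit vectors indexed by $\mathcal I_0$. Let $A_j$ be zero on $\mathcal I_k$ whenever $j\in\mathcal L_k$, and fill all other entries with distinct indeterminates over $\mathbb F_2$. We claim that, over the field of rational functions:

1. each $A_{\mathcal L_k}$ has full row rank;
2. for $j\in\mathcal L_k$, the matrix $A_{\mathcal L_k\setminus\{j\}}$ has full row rank even after the columns $\mathcal I_0$ are deleted;
3. the linear map $(v,y_1,\dots,y_K)\mapsto(v-y_kG_{\mathcal L_k})_{k\in[K]}$ is surjective.

By Hall's theorem, a matrix of zeros and distinct indeterminates has full row rank if every set of $t$ rows is nonzero in at least $t$ columns. All rows of $A_j$ have the same support, so it suffices to test the matrices $A_{\mathcal B}$ with $\emptyset\ne\mathcal B\subseteq\mathcal L_k$. Such a matrix has $|\mathcal B|z$ rows and $\ell-a\nu(\mathcal B)$ nonzero columns. These numbers are equal for $\mathcal B=\mathcal L_k$. For a proper subset,
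$$\ell-a\nu(\mathcal B)-\rho\ge|\mathcal B|z .$$
This inequality is (4) if $\mathcal B$ is shared, and it follows from $z\ge r\ge\rho$ if $\nu(\mathcal B)=1$. Claims 1 and 2 follow.

For claim 3, specialize $G_j$ by making it zero on all of $\mathcal J_k$ whenever $j\in\mathcal L_k$. Hall's condition for $G_{\mathcal L_k}$ is now (3), which holds trivially when $\nu(\mathcal B)=1$. So $\langle G_{\mathcal L_k}\rangle$ becomes the space of all vectors vanishing on $\mathcal J_k$. The sets $\mathcal J_k$ are disjoint, so the specialized map is surjective. Specialization cannot increase rank, which proves claim 3.

The claims say that finitely many minors are nonzero polynomials. For large $q$, we choose values in $\mathbb F_q$ at which none of them vanishes.

By claim 1, $\langle A_{\mathcal L_k}\rangle$ is the space of all vectors vanishing on $\mathcal I_k$. This gives T1. Claim 2 gives T3 for $T=\emptyset$. By claim 3, a vector can be prescribed independently modulo each of the $K$ spaces $\langle G_{\mathcal L_i}\rangle$. Choose the rows of $E_k$ to form a basis modulo $\langle G_{\mathcal L_k}\rangle$ and to vanish modulo the other spaces. This gives T2.

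Finally, let $\rho=r$ and replace every $E_k$ by $\epsilon E_k$. Each matrix in T3 has a maximal minor that is a polynomial in $\epsilon$ of degree at most $r$ and is nonzero at $\epsilon=0$. For large $q$, some $\epsilon\ne0$ avoids the roots of all these polynomials. This choice gives T3 and preserves T1 and T2. ∎

### B. A converse inequality for shared sets

Consider any scheme with memory $M$ and rate $R$. From now on, entropies are divided by $F$.

We symmetrize in the standard way [13], by running independent copies of the scheme, one for each permutation of the files, on equal parts of longer files. In the cyclic network we also include every rotation of the users and caches. This preserves $M$, $R$ and privacy. Joint entropies of files and caches become invariant under these symmetries.

For $0\le s\le N$, let $H_s$ denote entropy conditioned on $W_{s+1},\dots,W_N$. Define
$$\eta=LM-N(1-R),\qquad f_{k,s}=H_s(Y_k)-s(1-R),\qquad \delta_k=R-H(W_N\mid Y_k).$$
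Then $f_{k,0}\ge0$ and $f_{k,N}\le\eta$. Since $H_s(W_s,Y_k)=1+H_{s-1}(Y_k)$, we have
$$H_s(W_s\mid Y_k)=R-f_{k,s}+f_{k,s-1},\qquad H_s(W_{[s]}\mid Y_k)\ge sR-f_{k,s}. \tag{5}$$
The second relation follows from the first by the chain rule.

If $d_k=N$, decodability gives $R\ge H(X_{\mathbf d}\mid Y_k)=H(W_N\mid Y_k)+H(X_{\mathbf d}\mid Y_k,W_N)$. Hence
$$0\le H_s(X_{\mathbf d}\mid Y_k)\le\delta_k\qquad\text{whenever } d_k=N \text{ and } s<N. \tag{6}$$
By file symmetry, $H_s(W_s\mid Y_k)\le H(W_N\mid Y_k)=R-\delta_k$. So $f_{k,s}-f_{k,s-1}\ge\delta_k\ge 0$, and
$$f_{k,s}+(N-s)\delta_k\le\eta . \tag{7}$$
In particular, all $f_{k,s}$ and $\delta_k$ lie in $[0,\eta]$.

The next proof uses the equality of laws implied by privacy, as in [5]. It also lets one user at a time vary its demand, as in [10]. The multi-access ingredient is to condition on the caches that these users have in common.

**Lemma 3.** *Suppose that $\nu\ge2$ distinct users, labelled $U_1,\dots,U_\nu$ for convenience, all read the caches in $\mathcal B$. Let $1\le s\le N-1$, $\delta=\max_k\delta_k$ and $c_s=\nu+s\binom\nu2$. Then*
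$$H_s(Y_1\mid Z_{\mathcal B})+c_s\delta\ \ge\ \chi\,H_s(W_s\mid Y_2)+\sum_{k=2}^{\nu}H_s(W_{[s]}\mid Y_k) \tag{8}$$
*holds with $\chi=0$. It holds with $\chi=1$ if the scheme is strongly private, or if it is weakly private and $s=N-1$.*

*Proof.* Let $\mathcal X_1$ be the transmission for the demand vector $(N,\dots,N)$. For $2\le k\le\nu$, let $\mathcal X_k$ consist of the $s$ transmissions in which $U_k$ requests a file in $[s]$ and every other user requests file $N$.

User $U_1$ requests file $N$ in all these transmissions. By (6),
$$H_s(\mathcal X_1,\dots,\mathcal X_\nu\mid Z_{\mathcal B})\le H_s(Y_1\mid Z_{\mathcal B})+\big(1+(\nu-1)s\big)\delta .$$

We expand the left side by the chain rule. For $k\ge2$, user $U_k$ reads $Z_{\mathcal B}$, decodes $W_{[s]}$ from $\mathcal X_k$, and requests file $N$ throughout $\mathcal X_1,\dots,\mathcal X_{k-1}$. Therefore
$$\begin{aligned}
H_s(\mathcal X_k\mid\mathcal X_1,\dots,\mathcal X_{k-1},Z_{\mathcal B})
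&\ge H_s(\mathcal X_k\mid\mathcal X_1,\dots,\mathcal X_{k-1},Y_k)\\
&\ge H_s(\mathcal X_k\mid Y_k)-H_s(\mathcal X_1,\dots,\mathcal X_{k-1}\mid Y_k)\\
&\ge H_s(W_{[s]}\mid Y_k)-\big(1+(k-2)s\big)\delta .
\end{aligned}$$
The coefficients of $\delta$ add up to $\sum_{i=0}^{\nu-1}(1+is)=c_s$. The remaining term $H_s(\mathcal X_1\mid Z_{\mathcal B})$ is nonnegative, which proves the case $\chi=0$.

Now let $X'\in\mathcal X_2$ be the transmission in which $U_2$ requests file $s$. Under either privacy assumption, privacy against $U_1$ implies that $(\mathcal X_1,Z_{\mathcal B},W_{s+1},\dots,W_N)$ and $(X',Z_{\mathcal B},W_{s+1},\dots,W_N)$ have the same law. Hence
$$H_s(\mathcal X_1\mid Z_{\mathcal B})=H_s(X'\mid Z_{\mathcal B})\ge H_s(X'\mid Y_2)\ge H_s(W_s\mid Y_2).$$
This proves the case $\chi=1$. ∎

### C. When privacy needs no extra memory

**Theorem 1.** *Let $N\ge2$, and let the $K$ users read distinct sets of $L<K$ caches. Put $\lambda=0$ for no privacy, $\lambda=1/(N-1)$ for weak privacy, and $\lambda=1$ for strong privacy. For $0\le R\le1$, the pair $\big(N(1-R)/L,\,R\big)$ is achievable if and only if*
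$$\big(\nu(\mathcal B)-1+\lambda\big)R\ \le\ \Big(1-\frac{|\mathcal B|}{L}\Big)(1-R)\quad\text{for every shared set }\mathcal B. \tag{9}$$

*Proof.* *Necessity:* Take a symmetrized scheme and a shared set $\mathcal B$, read by $U_1,\dots,U_\nu$ with $\nu=\nu(\mathcal B)$. Put $\beta=1-|\mathcal B|/L$. Then
$$H(Z_{\mathcal B})\ge H(Y_1)-\beta LM\ge(1-\beta)N(1-R)-\eta .$$
The increments $H_s(Z_{\mathcal B})-H_{s-1}(Z_{\mathcal B})=1-H_s(W_s\mid Z_{\mathcal B})$ are nonincreasing in $s$, by file symmetry. Since $H_0(Z_{\mathcal B})\ge0$, it follows that $H_s(Z_{\mathcal B})\ge\frac sN H(Z_{\mathcal B})$. Thus
$$H_s(Y_1\mid Z_{\mathcal B})=H_s(Y_1)-H_s(Z_{\mathcal B})\le\beta s(1-R)+2\eta .$$

Substitute this bound and (5) into (8). Along schemes approaching the cut-set pair, $\eta\to0$, so all $f_{k,s}$ and $\delta_k$ tend to zero. In the limit,
$$\beta s(1-R)\ge\chi R+(\nu-1)sR .$$
The choices $(\chi,s)=(0,1)$, $(1,N-1)$ and $(1,1)$ give (9) in the three cases.

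*Sufficiency:* Condition (9) describes an interval $[0,R_{\max}]$ with $0<R_{\max}\le 1/K$, and the achievable region is closed. So we may assume that $R$ is positive and rational. Choose $\ell$ such that $r=R\ell$, $g=(1-R)\ell/L$ and $\rho=\lambda r$ are integers, and put $m=0$. Then (9) is (4), and it implies (3). Apply Lemma 2.

For strong privacy, Lemma 1 finishes the proof. Without privacy, cache $j$ stores $G_jW_n$ for all $n$, and the server sends $\mathbf d$ and $\sum_kE_kW_{d_k}$. This is decodable by T2.

For weak privacy we adapt the method of [10]. Here $r=(N-1)\rho$. Define $r\times\rho$ matrices by $(J_1\ \cdots\ J_{N-1})=I_r$ and $J_N=\sum_{n<N}J_n$. Any $N-1$ of them, placed side by side, form an invertible matrix. Let
$$Q_n=J_nS+\sum_{i:\,d_i=n}E_i,\qquad Q=(Q_1\ \cdots\ Q_N).$$
We may assume that, for all $\mathbf d$, $k$ and $j\in\mathcal L_k$,
$$vQ_n\in\langle G_{\mathcal L_k\setminus\{j\}}\rangle\ \text{ for all } n\ne d_k\quad\Longrightarrow\quad v=0. \tag{10}$$
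Indeed, these are finitely many full-rank conditions. They hold when all $E_i$ are replaced by zero, by the case $T=\emptyset$ of T3 and the choice of the $J_n$. For large $q$ they therefore hold after scaling the $E_i$ by a suitable $\epsilon\neq0$, as in Lemma 2.

Stack the files into one matrix $\mathbf W$, and put $\widehat G_j=I_N\otimes G_j$. Cache $j$ stores $\Gamma_j\widehat G_j\mathbf W$, where the $\Gamma_j\in GL_{Ng}(\mathbb F_q)$ are secret, uniform and independent. The payload of the broadcast is $Q\mathbf W$.

Fix $k$, and let $\Pi$ be the matrix selecting $W_{d_k}$ from $\mathbf W$. By T2, there is a fixed matrix $D$ such that the rows of $I_\ell-DE_k$ lie in $\langle G_{\mathcal L_k}\rangle$. By T1 and T2, there are unique matrices $B_j$ with
$$\Pi=DQ+\sum_{j\in\mathcal L_k}B_j\widehat G_j . \tag{11}$$
So $U_k$ can decode once it has the matrices $B_j\Gamma_j^{-1}$, $j\in\mathcal L_k$. The server sends them under a one-time pad. The pad of $U_k$ is the sum of $L$ fresh uniform strings, stored one in each of its caches. Their length does not depend on $F$. Every other user misses at least one of these strings, so for that user the ciphertext is independent noise.

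We claim that the left kernel of $B_j$ is $\langle G_{\mathcal L_k\setminus\{j\}}\rangle$. If $wB_j=0$, the blocks $n\ne d_k$ of (11), together with (10), give $wD=0$. The block $d_k$ then gives $w\in\langle G_{\mathcal L_k\setminus\{j\}}\rangle$. Conversely, any $w$ in this space has $wD=0$ by T2. It then has $wB_j=0$, because $\widehat G_{\mathcal L_k}$ has independent rows.

Thus the column space of $B_j$ does not depend on $\mathbf d$. The matrices $B_j\Gamma_j^{-1}$, $j\in\mathcal L_k$, are independent, and each is uniform among the matrices of its size with that column space. Given all the $\Gamma_j$, the payload and the file data cached for $U_k$ are jointly uniform, because $[Q;\widehat G_{\mathcal L_k}]$ has independent rows. Hence the law of $(Y_k,X_{\mathbf d})$ does not depend on $\mathbf d$. ∎

**Corollary 1.** *In the cyclic network, with $\lambda$ as in Theorem 1, the cut-set pair is achievable if and only if*
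$$R\le\frac1{1+\max\{K-1+\lambda,\ L(1+\lambda)\}} .$$
*The threshold is $1/K$ without privacy. With strong privacy it is*
$$R_0=\frac1{\max\{K,2L\}+1}.$$

*Proof.* Condition (9) says that $R\le1/(1+\sigma)$, where $\sigma$ is the maximum of $L(\nu(\mathcal B)-1+\lambda)/(L-|\mathcal B|)$ over the shared sets. The empty set contributes $K-1+\lambda$. This settles $L=1$.

Let $\emptyset\ne\mathcal B\subseteq\mathcal L_k$. The users who miss a given cache form an arc of length $K-L$. For the caches in $\mathcal B$, these arcs are distinct and all avoid $U_k$. Their union therefore contains at least $K-L+|\mathcal B|-1$ users, so
$$\nu(\mathcal B)-1\le L-|\mathcal B| . \tag{12}$$
Hence a nonempty shared set contributes at most $L(1+\lambda)$. The set $\{2,\dots,L\}$, read by $U_1$ and $U_2$, attains this value. ∎

**Remark 1.** For $L\le K/2$, the cyclic network has the same strong-privacy threshold as $K$ dedicated caches. For $L>K/2$, the overlap between two neighbouring users makes the threshold strictly smaller. No such transition occurs without privacy.

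**Remark 2.** For $L=1$ and weak privacy, Theorem 1 recovers the thresholds of [5], [9], [10]. The non-private cyclic case is included for comparison, and we claim no novelty for it; see [3] and the large-cache results reviewed in [11].

### D. The cost of strong privacy in the cyclic network

For $R\le1/K$, Corollary 1 shows that $N(1-R)/L$ is the optimal memory without privacy. In this range, $\Delta(R)$ is therefore exactly the memory cost of strong privacy.

**Theorem 2.** *Consider the cyclic network with $2\le L<K$, and let $0\le R\le1/K$. Put $\gamma=(K+1)/K$ if $K>2L$, and $\gamma=(2L+1)/(L+1)$ if $K\le2L$, so that $\gamma<2$. Then*
$$\frac{(R-R_0)^+}{L}\ \le\ \Delta(R)\ \le\ \gamma\,\frac{(R-R_0)^+}{L}.$$
*The upper bound holds for all $N\ge2$, and the lower bound for $N\ge1+K/2$.*

*Proof.* By Corollary 1, we may assume that $R>R_0$.

*Upper bound:* It suffices to treat rational $R$. Let $x=\gamma(R-R_0)/L$. Choose $\ell$ such that $r=\rho=R\ell$, $g=(1-R)\ell/L$ and $m=x\ell$ are integers.

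The quantity $Lx$ equals $((K+1)R-1)/K$ if $K>2L$, and $((2L+1)R-1)/(L+1)$ otherwise. Both are at most $R$, since $LR\le1$. Thus $Lm\le r$. Condition (3) is (9) with $\lambda=0$, which holds because $R\le1/K$.

For the empty set, (4) reads
$$KLx\ge(K+1)R-1. \tag{13}$$
For a nonempty shared set, (12) shows that (4) follows from $g+m\ge(r-Lm)+r$, that is, from
$$L(L+1)x\ge(2L+1)R-1. \tag{14}$$
If $K>2L$, then (13) is an equality and the right side of (14) is at most zero. If $K\le2L$, then (14) is an equality, and (13) holds because $\gamma\ge(K+1)/K$ and $R_0\le1/(K+1)$. Lemmas 2 and 1 now give a strongly private scheme with $M=N(1-R)/L+x$.

*Lower bound:* Take a symmetrized strongly private scheme. By rotational symmetry, we can write $f_s=f_{k,s}$ and $\delta=\delta_k$. We apply Lemma 3 in two ways:

- **(a)** to all $\nu=K$ users, with $\mathcal B=\emptyset$ and $\beta=1$;
- **(b)** to the $\nu=2$ neighbours $U_1,U_2$, with $\mathcal B=\{2,\dots,L\}$ and $\beta=1/L$.

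In both cases $H_s(Y_1\mid Z_{\mathcal B})\le\beta H_s(Y_1)$. This is trivial in (a). In (b), the chain rule and rotational symmetry give
$$H_s(Y_1)=\sum_{i=1}^LH_s(Z_1\mid Z_2,\dots,Z_i)\ge L\,H_s(Z_1\mid Z_2,\dots,Z_L).$$

Put $\theta=\nu+\beta$. Substituting $H_s(Y_1)=s(1-R)+f_s$ and (5) into (8), we obtain, for $1\le s\le N-1$,
$$\theta f_s\ \ge\ f_{s-1}+R-s\big[\beta(1-R)-(\nu-1)R\big]-c_s\delta . \tag{15}$$
For $s=1$, this gives $f_1\ge R-\beta/\theta-c_1\delta/\theta$. By (7),
$$\eta\ge R-\frac\beta\theta+\Big(N-1-\frac{c_1}\theta\Big)\delta .$$
In (a), $\beta/\theta=1/(K+1)$ and $c_1/\theta=K/2$. In (b), $\beta/\theta=1/(2L+1)$ and $c_1/\theta<3/2\le K/2$. The coefficient of $\delta$ is thus nonnegative in both cases, and $\eta\ge R-R_0$. Since $M-N(1-R)/L=\eta/L$, the lower bound follows. ∎

At $R=1/K$, iterating (15) removes the factor $\gamma$ for large libraries in the following cases.

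**Theorem 3.** *Consider the cyclic network with $2\le L<K$ and $N\ge2$.*

*(i) If $K>2L$, then*
$$\frac{1-(K+1)^{-\lfloor2(N-1)/(K+1)\rfloor}}{K^2L}\ \le\ \Delta(1/K)\ \le\ \frac1{K^2L}.$$

*(ii) If $L=K-1$, then*
$$\frac{1-2^{\,1-\lfloor N/2\rfloor}}{K^2}\ \le\ \Delta(1/K)\ \le\ \frac1{K^2}.$$

*Proof.* The upper bounds are those of Theorem 2 at $R=1/K$.

For the lower bounds, take symmetrized schemes approaching an optimal pair of rate $1/K$. Pass to a subsequence along which the bounded quantities $f_s$ and $\delta$ converge. Their limits satisfy (7) and (15) with $R=1/K$ and $\eta=L\Delta(1/K)$.

Use choice (a) for part (i) and choice (b) for part (ii). In each case the bracket in (15) is zero. Since $c_i$ increases with $i$, we have $\theta f_i\ge f_{i-1}+R-c_s\delta$ for $1\le i\le s\le N-1$. Starting from $f_0\ge0$, induction gives
$$f_s\ge(R-c_s\delta)\,\frac{1-\theta^{-s}}{\theta-1}\ge R\,\frac{1-\theta^{-s}}{\theta-1}-\frac{c_s\delta}{\theta-1}.$$
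By (7),
$$\eta\ge\frac{1-\theta^{-s}}{K(\theta-1)}\qquad\text{whenever}\qquad N-s\ge\frac{c_s}{\theta-1}.$$
The conclusion also holds trivially for $s=0$.

In (i), $\theta=K+1$ and $c_s/(\theta-1)=1+s(K-1)/2$. We may therefore take $s=\lfloor2(N-1)/(K+1)\rfloor$.

In (ii), $\theta-1=K/L>1$ and $c_s=s+2$. We may therefore take $s=\lfloor N/2\rfloor-1$, and we have $\theta^{-s}\le2^{-s}$.

Dividing by $L$ gives both lower bounds. ∎

**Remark 3.** If $L\ge 2$ divides $K-1$, then either $K>2L$ or $L=K-1$. Theorem 3 thus covers every multi-access network in which the optimal rate-$1/K$ scheme of [3] is available for lifting.

The table compares the optimal extra memory with the cost (1) of lifting a non-private scheme that meets the cut-set bound. All rows refer to the cyclic network with $L\ge2$.

| Regime | Lifting [8] | Optimal extra memory |
|---|---|---|
| $R\le R_0$ | $\lceil\frac{K-1}{K-L}\rceil R$ | $0$, for every $N\ge 2$ |
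| $R=1/K$, $K>2L$ | $2/K$ | $1/(K^2L)$, as $N\to\infty$ |
| $R=1/K$, $L=K-1$ | $(K-1)/K$ | $1/K^2$, as $N\to\infty$ |
| Example 1 | $2/3$ | $1/9$, as $N\to\infty$ |

## IV. Conclusion

When the users read distinct sets of $L<K$ caches, the shared sets decide exactly when the cut-set bound can be met with demand privacy. In the cyclic network, strong privacy is free up to rate $1/(\max\{K,2L\}+1)$. At rate $1/K$, we found the large-library limit of its cost for $K>2L$ and for $L=K-1$.

Compared with the binary lifting of [8], our strongly private schemes need a larger field and may need more subfiles, although neither quantity depends on $N$. For $R_0<R<1/K$, and for $R=1/K$ with $K/2\le L\le K-2$, we have determined the cost only within a factor of two, assuming $N\ge1+K/2$. Its exact value in these cases, and the cost at rates above $1/K$, are not settled here.
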